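# Adaptive Wavelet Methods without Coarsening – The Critical Bulk Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how the optimality constant of the adaptive wavelet Galerkin method without coarsening depends on the condition number $\kappa$ of the stiffness matrix and on the bulk parameter $\alpha$. Galerkin solutions and residuals are taken to be exact, and we consider the worst case over matrices of given compressibility as $\kappa\to\infty$. For each fixed $\alpha$ the constant lies between $\exp(c\sqrt\kappa)$ and $\exp(C\sqrt\kappa\log\kappa)$. The lower bound holds for Poisson's equation on an interval, with a hat function as solution and a specially designed piecewise linear Riesz basis. We then determine how small $\alpha$ has to be to prevent such growth. For matrices that are compressible of order $t$, the critical size is $\kappa^{-\gamma}$ with $\gamma=\min\{\frac12,\frac14+\frac1{8t}\}$. Below a small multiple of this value the constant is polynomial in $\kappa$, and it is of exact order $\kappa$ for approximation rates $s\ge1/2$. Above $(\log\kappa)^4$ times this value no polynomial bound holds.

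**AMS subject classification:** 41A25, 41A46, 65F35, 65N12, 65T60.

**Key Words:** Adaptive wavelet methods, bulk chasing, best $N$-term approximation, compressible matrices, condition numbers, lower bounds.

## 1 Introduction

### 1.1 Background

In wavelet coordinates a symmetric elliptic equation becomes a system $Au=f$, where $A$ is positive definite on $\ell_2$ and has a finite condition number $\kappa$. The simplest adaptive solver for this system is *bulk chasing* [4, 8]. It computes the Galerkin solution $u_k$ on a finite index set $\Lambda_k$. It then adds the indices of the largest entries of the residual, until these account for a fraction $\alpha$ of its norm. For $\alpha=1/2$ this is Algorithm I of Cohen, Dahmen and DeVore [2].

The method is optimal of order $s$ if
$$\#\Lambda_k\le\Gamma\left(\frac{|u|_s}{\|u-u_k\|}\right)^{1/s}.\tag{1.1}$$
Here $\|\cdot\|$ is the energy norm, and $|u|_s$ is finite when the error of best $N$-term approximation to $u$ is $O(N^{-s})$. Thus $\Gamma$ is the factor by which the method may overshoot the number of unknowns that this rate requires.

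In [2, Corollary 4.10], (1.1) is proved for small $s$. To reach larger $s$, that paper introduces a coarsening step. The sets returned by the resulting Algorithm II satisfy (1.1) with $\Gamma\lesssim\kappa^{1/(2s)}$, by [2, Theorem 5.5 and Proposition 3.2].

### 1.2 The bulk parameter

Gantumur, Harbrecht and Stevenson [9] showed that coarsening can be omitted when $\alpha<\kappa^{-1/2}$. Summing their one-step estimate gives $\Gamma\lesssim\kappa^2$ for $\alpha=\frac12\kappa^{-1/2}$. An analogous threshold entered the theory of adaptive finite elements [12, 1].

Diening and Kreuzer [6] constructed an abstract estimator for which such a threshold is necessary. Recently, Diening and Storn [7] proved that the standard finite element method for Poisson's equation attains optimal rates for *every* bulk parameter below one.

These results are mainly about whether the optimality constant is finite. Its size matters as well, since the condition numbers of wavelet discretizations can be large. For orthogonal matching pursuit, which selects one index per step, the known upper and lower bounds are polynomial in the condition number [14, 11]; see also [3]. We know of no superpolynomial lower bound for bulk chasing in a Riesz basis, and of no polynomial upper bound when $\alpha$ exceeds $\kappa^{-1/2}$ by a power of $\kappa$.

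### 1.3 The objectives

We consider the worst case of $\Gamma$, for large $\kappa$, over matrices that can be approximated to relative accuracy $KD^{-t}$ with $D$ entries per row and column. The constant $K$ is fixed and not too small. The order $t$ plays the role of $s^*$ in [2], and $t=\infty$ stands for sparse matrices.

Our first objective is the size of $\Gamma$ for a fixed $\alpha$. We prove
$$\exp(c\alpha^2\sqrt\kappa)\le\Gamma\le\exp(C\sqrt\kappa\log\kappa).\tag{1.2}$$
Hence the estimate for Algorithm I extends to every $s$, but only with a constant that is exponentially larger than the one for the output of Algorithm II. The intermediate sets of Algorithm II can be exponentially large too. Moreover, if the condition numbers are allowed to grow like the square of the level, Algorithm I can lose every algebraic rate on a single equation.

Our second objective is to locate the transition between polynomial and superpolynomial growth. Up to a power of $\log\kappa$, it takes place at
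$$\alpha=\kappa^{-\gamma(t)},\qquad\gamma(t):=\min\Big\{\frac12,\ \frac14+\frac1{8t}\Big\}.\tag{1.3}$$
In this sense the exponent $1/2$ of [9] is sharp precisely when $t\le1/2$. For sparse matrices the correct exponent is $1/4$. For $\alpha\le c\kappa^{-\gamma(t)}$ and $s\ge1/2$ we find $\Gamma\sim\kappa$.

Throughout, Galerkin solutions and residuals are exact, as in §§4–5 of [2]. The bases in our examples are designed for the purpose, and we do not claim that a standard wavelet family behaves in the same way. The factor $\log\kappa$ between the exponents in (1.2) remains open.

### 1.4 Organization of the paper

§2 fixes the setting. In §3 we construct a sparse example and draw its consequences. In §4 we construct a compressible example that works for smaller $\alpha$. The upper bounds are proved in §5, and §6 collects the main results.

## 2 The Setting

### 2.1 The algorithm

Let $\nabla$ be countable and let $A$ be symmetric, bounded and coercive on $\ell_2(\nabla)$. We write $\|v\|_p$ for the $\ell_p$ norm and $\|v\|:=\langle Av,v\rangle^{1/2}$ for the energy norm. The spectral norm is $\|A\|$, and $\kappa(A):=\|A\|\|A^{-1}\|$.

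For $\Lambda\subset\nabla$, $P_\Lambda$ is the coordinate projector and $A_\Lambda$ is the corresponding section of $A$. The Galerkin solution $u_\Lambda$ is the best approximation to $u$ from $\ell_2(\Lambda)$ in the energy norm. Its residual $A(u-u_\Lambda)$ vanishes on $\Lambda$.

**Algorithm I** (with parameter $0<\alpha<1$): *Set $\Lambda_0:=\emptyset$. For $k=0,1,\dots$:*

- *Put $u_k:=u_{\Lambda_k}$ and $r_k:=f-Au_k$. Stop if $r_k=0$.*
- *Let $B_k$ consist of the indices of the $m_k$ entries of $r_k$ of largest modulus, where $m_k$ is the least number for which*
$$\|P_{B_k}r_k\|_2\ge\alpha\|r_k\|_2.\tag{2.1}$$
- *Put $\Lambda_{k+1}:=\Lambda_k\cup B_k$.*

All our upper and lower bounds hold for every way of breaking ties.

### 2.2 Optimality constants

Let $\sigma_N(u)$ be the error of best $N$-term approximation in the energy norm, and put
$$|u|_s:=\sup_{N\ge0}(N+1)^s\sigma_N(u).$$
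When $\|A\|=1$, this agrees with the weak $\ell_\tau$ norm used in [2] up to a factor $C_s\sqrt{\kappa(A)}$. We denote by $\Gamma_s(A,\alpha)$ the least $\Gamma$ for which (1.1) holds for all $u$ and all $k$ with $u_k\ne u$.

If $\|u\|=1$ and $u$ has $n$ nonzero coordinates, then $|u|_s\le n^s$. Hence
$$\Gamma_s(A,\alpha)\ge n^{-1}\,\#\Lambda_k\,\|u-u_k\|^{1/s}.\tag{2.2}$$

**Definition 2.1** *Let $0<t<\infty$, $K\ge1$ and $\kappa\ge2$. The class $\mathcal M(t,K,\kappa)$ consists of the matrices with $\kappa(A)\le\kappa$ that have the following property. For each integer $D\ge1$ there is a matrix $A^{[D]}$, with at most $D$ nonzero entries per row and column, such that*
$$\|A-A^{[D]}\|\le KD^{-t}\|A\|.$$
*For $t=\infty$ we require instead that $A$ have at most $K$ nonzero entries per row.*

A stiffness matrix in the class $\mathcal B_t$ of [2] belongs to some $\mathcal M(t,K,\kappa)$. Conversely, $\mathcal M(t,K,\kappa)\subset\mathcal B_{t'}$ for $t'<t$. Note also that $\mathcal M(\infty,K,\kappa)\subset\mathcal M(t,K^t,\kappa)$.

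### 2.3 Gram matrices

In our examples $A$ is the Gram matrix of linearly independent vectors $\psi_\lambda$ in a Hilbert space. We identify a coefficient vector $v$ with $\sum v_\lambda\psi_\lambda$, so that the energy norm is the norm of that space.

**Lemma 2.2** *Let $\Lambda$ be finite. Suppose that $\zeta$ lies in the span of $u$ and the $\psi_\lambda$, $\lambda\in\Lambda$, is orthogonal to these $\psi_\lambda$, and satisfies $\langle\zeta,u\rangle=1$. Then $\|u-u_\Lambda\|=\|\zeta\|^{-1}$, and the residual has the entries $\|\zeta\|^{-2}\langle\zeta,\psi_\lambda\rangle$.*

**Proof:** Within this span, the orthogonal complement of the $\psi_\lambda$, $\lambda\in\Lambda$, is the line through $\zeta$. The error is the projection of $u$ onto that line, which is $\zeta/\|\zeta\|^2$. □

We call $(\langle\zeta,\psi_\lambda\rangle)_\lambda$ the *scaled residual*. It may replace $r_k$ in the choice of $B_k$.

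## 3 A Sparse Example

### 3.1 The construction

The letters $x,y$ denote dyadic subintervals of $o:=[0,1)$. The level of $x$ is $|x|$, so that its length is $2^{-|x|}$, and its parent is $x'$.

Fix integers $n\ge2$, $R\ge1$ and a number $0<\delta\le1$. Take orthonormal vectors $h_*$, $q_1,\dots,q_{n-1}$ and $h_x$, $|x|\le R$. With $q_0:=\delta h_*$ and $q_n:=0$, define
$$\begin{aligned}\psi_{p_i}&:=q_{i-1}-q_i,&&1\le i\le n,\\ \psi_o&:=h_o-h_*,\\ \psi_x&:=h_x-2^{-1/2}h_{x'},&&1\le|x|\le R.\end{aligned}\tag{3.1}$$
We call the indices $p_i$ the *path* and the indices $x$ the *tree*. The solution is
$$u:=h_*=\delta^{-1}(\psi_{p_1}+\dots+\psi_{p_n}).$$
It has no component on the tree, but most of the residual will lie there.

Coupling neighboring scales in this way is a classical source of counterexamples in wavelet theory; compare those of Lemarié and Tchamitchian discussed in [10]. A competition between a thin useful part and an exponentially growing part also drives the example in [6]. There the indicators are prescribed directly, whereas ours have to be Galerkin residuals.

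**Lemma 3.1** *The Gram matrix of (3.1) has at most five nonzero entries per row, and*
$$Q^{-1}\|v\|_2^2\le\|v\|^2\le4\|v\|_2^2,\qquad Q:=(R+1)^2+n\delta^{-2}(R+2)+n^2.$$

**Proof:** A tree vector interacts only with itself, its parent, its sibling and its children, where $p_1$ acts as the parent of $o$. A path vector interacts with at most two others. The map $v\mapsto\sum v_\lambda\psi_\lambda$ is a difference of two contractions, which gives the upper bound.

Let $F=\sum v_\lambda\psi_\lambda$ have norm one. Let $V_j$ and $F_j$ be the $\ell_2$ norms of $(v_x)_{|x|=j}$ and $(\langle F,h_x\rangle)_{|x|=j}$. Since
$$\langle F,h_x\rangle=v_x-2^{-1/2}\sum_{y'=x}v_y,$$
we have $V_j\le F_j+V_{j+1}$, with $V_{R+1}=0$. Hence $V_j\le F_0+\dots+F_R\le\sqrt{R+1}$. Furthermore,
$$v_{p_i}=\delta^{-1}\big(\langle F,h_*\rangle+v_o\big)+\sum_{1\le j<i}\langle F,q_j\rangle.$$
The Cauchy–Schwarz inequality gives $v_{p_i}^2\le\delta^{-2}(R+2)+n$. Summing these estimates proves the lower bound. □

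Let $S$ be a subset of the tree that is closed under taking parents. Let $\partial S$ be the set of intervals outside $S$ whose parent is in $S$, where level $R+1$ is allowed and $\partial\emptyset:=\{o\}$. This is a partition of $[0,1)$ into $\#S+1$ intervals.

A point of $y\in\partial S$ lies in exactly $|y|$ intervals of $S$. By concavity of the logarithm,
$$w(S):=\sum_{x\in S}2^{-|x|}=\sum_{y\in\partial S}|y|\,2^{-|y|}\le\log_2(\#S+1).\tag{3.2}$$

**Lemma 3.2** *Let $\Lambda=\{p_1,\dots,p_i\}\cup S$ with $0\le i<n$ and $S$ as above. Then*
$$\|u-u_\Lambda\|^{-2}=1+i\delta^2+w(S).$$
*The scaled residual equals $\delta$ at $p_{i+1}$, equals $-2^{-|x|/2}$ at each $x\in\partial S$ with $|x|\le R$, and vanishes elsewhere.*

**Proof:** The span in Lemma 2.2 is that of $h_*$, $q_1,\dots,q_i$ and $h_x$, $x\in S$. Take
$$\zeta:=h_*+\delta\sum_{j=1}^iq_j+\sum_{x\in S}2^{-|x|/2}h_x.\tag{3.3}$$
Its inner products with the vectors (3.1) are the stated ones. □

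### 3.2 Growth of the index sets

The next result uses neither the minimality of $B_k$ nor the choice of the largest entries.

**Proposition 3.3** *Let $0<\alpha<1$ and let $L\ge1$ be an integer. In (3.1) take*
$$R:=L,\qquad\delta:=\alpha/2,\qquad n:=k^*+1,\quad\text{where } k^*:=\lceil4L/\alpha^2\rceil.$$
*Then $n\le6L/\alpha^2$ and $\kappa(A)\le(22L/\alpha^2)^2$. If $\Lambda_0=\emptyset$ and $\Lambda_{k+1}=\Lambda_k\cup B_k$ with any sets $B_k\subset\operatorname{supp}r_k$ that satisfy (2.1), then*
$$\#\Lambda_{k^*}\ge2^L-1,\qquad\|u-u_{k^*}\|^2\ge\frac1{5L}.$$

**Proof:** The bound on $n$ is clear. It gives $Q\le(4+72+36)L^2/\alpha^4$, and so $\kappa(A)\le448L^2/\alpha^4$.

By Lemma 3.2 and induction, for $k\le k^*$ we have $\Lambda_k=\{p_1,\dots,p_i\}\cup S_k$, with $i\le k$ and $S_k$ closed under taking parents. In particular,
$$\|u-u_k\|^{-2}\le1+k^*\delta^2+(L+1)\le5L.$$

Suppose that $\#S_{k^*}+1<2^L$. For $k\le k^*$, the intervals of level $L+1$ in $\partial S_k$ then have total length at most $1/2$. Therefore the scaled residual has squared norm at least $1/2$, and (2.1) implies
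$$w(S_{k+1})-w(S_k)+\delta^2\ge\alpha^2/2.$$
Thus $w$ increases by at least $\alpha^2/4$ in each step, and $w(S_{k^*})\ge L$. This contradicts (3.2). □

### 3.3 Consequences

**Remark 3.4** The example is a discretization of $-u''=f$ in $H_0^1(-1,1)$. The normalized hat functions on $(-1,1)$ and on its dyadic subintervals form an orthonormal basis for the inner product $\int v'w'$. Let $h_*$, $q_i$ and $h_x$ be the hats on $(-1,1)$, $(-2^{1-i},0)$ and $x$. Replace these by the functions (3.1) and keep all other hats.

We obtain a Riesz basis in which each function combines at most two hats of neighboring levels, and the solution is a single hat. The stiffness matrix is the above Gram matrix, extended by the identity. Its entries are bounded by $2$, and they vanish unless the supports meet and the levels differ by at most one. It therefore satisfies the decay condition (2.30) of [2] for all $\sigma,\beta$, with a constant independent of $n$, $R$ and $\delta$.

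We turn to Algorithm II of [2], which is run with spectral bounds $c_1I\le A\le c_2I$. Its first inner loop performs steps of Algorithm I with $\alpha=1/2$. After each step, **COARSE** discards as many entries of $u_k$ as possible within the $\ell_2$ tolerance $4c_1^{-1}\|r_k\|_2$. The loop ends when the Galerkin residual for the remaining indices has norm at most $\|f\|_2/2$.

**Corollary 3.5** *For the example of Proposition 3.3 with $\alpha=1/2$, Algorithm II, run with the valid bounds $c_1=(1792L^2)^{-1}$ and $c_2=4$, generates an intermediate set with at least $2^L-1$ elements.*

**Proof:** As long as $\#\Lambda_k<2^L-1$, we have $k<k^*$, and the preceding proof gives $\|r_k\|_2\ge(5\sqrt2L)^{-1}$. Hence
$$\|u_k\|_2\le c_1^{-1/2}\le4c_1^{-1}\|r_k\|_2.$$
So **COARSE** returns the empty set, whose residual is $f$, and the loop continues. □

Next we weaken the Riesz basis assumption to the growth of condition numbers known for hierarchical bases in the plane [13].

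**Corollary 3.6** *For each $0<\alpha<1$ there are a linearly independent system with dense span in $H_0^1(-1,1)$, consisting of combinations of at most two hats, and a function $u$ with the following properties.*

(i) *The Gram matrix of the functions of level at most $J$ has condition number $O(J^2)$.*

(ii) *$\sigma_N(u)\lesssim e^{-c\sqrt N}$ for some $c>0$.*

(iii) *There is no $s>0$ for which the errors of Algorithm I are $O((\#\Lambda_k)^{-s})$.*

**Proof:** Constants may depend on $\alpha$. Place copies of the system of Remark 3.4 on disjoint dyadic intervals. Let $d_{i-1}$ be the total number of vectors (3.1) in the first $i-1$ copies, and choose integers $L_i\ge d_{i-1}+10$. In copy $i$ take
$$R=L_i,\qquad\delta=\alpha/4,\qquad n_i=\lceil16L_i/\alpha^2\rceil+d_{i-1}+1\sim L_i.$$
Put $u:=\sum_ia_ih_*^{(i)}$ with $a_i:=e^{-\sqrt{L_i}}$.

In each copy, the vectors (3.1) of level at most $J$ form part of such a system with $n,R\le J+2$. So Lemma 3.1 gives (i). If $n_1+\dots+n_{i-1}\le N<n_1+\dots+n_i$, then $\sigma_N(u)\lesssim a_i$ and $N\lesssim L_i$. This gives (ii).

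The copies are mutually orthogonal, so Lemma 3.2 applies to copy $i$ for $k<n_i$. Suppose that $\#\Lambda_k+1<2^{L_i}$ for all these $k$. The residual in copy $i$ then has norm $\gtrsim a_i/L_i$, while in the later copies it has norm $\lesssim a_{i+1}=o(a_i/L_i)$. At most $d_{i-1}$ steps select an index from an earlier copy. For large $i$, every other step therefore satisfies (2.1) within copy $i$, with $\alpha/2$ in place of $\alpha$. As in Proposition 3.3, this contradicts (3.2).

Hence for some $k<n_i$ we have $\#\Lambda_k\ge2^{L_i}-1$ and $\|u-u_k\|\gtrsim a_iL_i^{-1/2}$. This proves (iii). □

A change of weights gives a lower bound that persists as $\alpha\to0$. For bounds of this kind without sparsity of the Gram matrix, see [11].

**Proposition 3.7** *For $0<\alpha\le1/2$ and $\kappa$ above an absolute constant, some $A\in\mathcal M(\infty,5,\kappa)$ satisfies $\Gamma_s(A,\alpha)\ge c_s\kappa$.*

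**Proof:** In (3.1) take $n=2$ and $\delta=2^{-R/2-1}$. Replace the tree vectors by $\psi_o:=h_o-2\delta h_*$ and $\psi_x:=h_x-h_{x'}$.

If $F=\sum v_\lambda\psi_\lambda$ has norm one, then $v_x=\sum_{y\subset x}\langle F,h_y\rangle$. Hence $\sum_xv_x^2\le\sum_j2^{R+1-j}\le2^{R+2}$. Also $|v_{p_1}|\le\delta^{-1}+2|v_o|$ and $|v_{p_2}|\le|v_{p_1}|+1$. Since $\|A\|\le(1+\sqrt2)^2$, we get $\kappa(A)\le C2^R$.

For $\Lambda=S$, Lemma 2.2 applies with $\zeta=h_*+2\delta\sum_{x\in S}h_x$. The scaled residual is $\delta$ at $p_1$ and $-2\delta$ at each $x\in\partial S$ with $|x|\le R$. While $S$ is incomplete, the latter entries are the largest and carry at least $4/5$ of the squared norm. Thus all $2^{R+1}-1$ tree indices are selected first, and at that point $\|\zeta\|^2\le3$. Take the largest $R$ with $C2^R\le\kappa$ and use (2.2). □

## 4 A Compressible Example

Proposition 3.3 gives nothing when $\alpha\le\kappa^{-1/4}$. Compressible matrices allow us to go further.

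**Proposition 4.1** *Let $1/2\le t<\infty$, $0<\alpha\le1/2$, and let $R\ge2$ be an integer. There are a matrix*
$$A\in\mathcal M\big(t,\ K_t,\ C_tR^3\alpha^{-1/\gamma(t)}\log(1/\alpha)\big)$$
*and a solution $u$, with $\|u\|=1$ and at most $32R\alpha^{-2}$ nonzero coordinates, such that some step of Algorithm I satisfies*
$$\#\Lambda_k\ge2^R,\qquad\|u-u_k\|^{-2}\le3R+\log_2(32\alpha^{-2}).$$
*The constants $K_t$ and $C_t$ depend only on $t$.*

The idea is to let the selected indices excite, through a weak coupling, about $m$ times as many further residual entries. These entries are never selected, but they raise the right side of (2.1). We use them to force the refinement of a row of cells in cyclic order. Cyclic refinement with an exactly tuned bulk is also used in [6].

### 4.1 The construction

Let $m=2^\mu$ be the least power of two with $m\ge\alpha^{-4/(2t+1)}$. Then $2\le m<2\alpha^{-2}$. Put
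$$b:=\tfrac14m^{-1/2},\qquad g:=\tfrac18m^{-t}\le b/2,\qquad T:=2b^2+\tfrac1{64}.$$
Choose the integer $J$ with $2^{-J-2}\le\alpha^2T<2^{-J-1}$. Since $\frac1{64}<T\le\frac5{64}$, we have $3\alpha^{-2}<2^J<32\alpha^{-2}$. Consequently $l:=J-\mu$ satisfies $1\le l<J$.

Put $n:=R2^l$, and define $\delta>0$ by
$$\delta^2+2^{-J-3}=\alpha^2(\delta^2+T)+2^{-J-R-4}.\tag{4.1}$$
Then $2^{-J-3}<(1-\alpha^2)\delta^2<2^{-J-1}$, and therefore
$$2^{-J-3}<\delta^2<\tfrac23\,2^{-J},\qquad\alpha^2(\delta^2+T)<\tfrac23\,2^{-J}.\tag{4.2}$$

Start from the system (3.1), with these $n$ and $\delta$ and a tree of depth $J$. The solution is again $u=h_*$. Add $3R$ orthogonal copies of $L_2(0,1)$ to the Hilbert space, and let $W_j,Y_j,Z_j$, $1\le j\le R$, be the isometries of $L_2(0,1)$ onto them.

Write $\chi_x:=2^{|x|/2}1_x$. Define $W_0$ and $Z_0$ on the step functions of levels $J$ and $l$, respectively, by
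$$W_0\chi_y:=h_y\quad(|y|=J),\qquad Z_0\chi_x:=b\,h_x\quad(|x|=l).$$
For $1\le j\le R$ we add vectors of three types:
$$\begin{aligned}\psi^1_{j,x}&:=(Z_j-Z_{j-1})\chi_x,&&|x|=l+j-1,\\ \psi^2_{j,x}&:=(1-g/b)\,\psi^1_{j,x}+g\,(W_j-W_{j-1})\chi_x,&&|x|=l+j-1,\\ \psi^3_{j,y}&:=\tfrac18(Y_j+W_j-W_{j-1})\chi_y,&&|y|=J+j-1.\end{aligned}\tag{4.3}$$
Let $A$ be the Gram matrix of the whole system.

### 4.2 Conditioning and compressibility

**Lemma 4.2** *The matrix $A$ belongs to the class stated in Proposition 4.1.*

**Proof:** The map $v\mapsto\sum v_\lambda\psi_\lambda$ is a sum of boundedly many contractions, so $1\le\|A\|\le C$.

Let $F=\sum v_\lambda\psi_\lambda$ have norm one. Put $\varphi^\nu_j:=\sum_xv^\nu_{j,x}\chi_x$ and $\varphi^\nu_{R+1}:=0$. The $Y_j$ component of $F$ is $\varphi_j^3/8$. So the coefficients of type 3 have norm at most $8$, and removing the terms of type 3 leaves a vector $F'$ with $\|F'\|\le4$.

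For $j\ge1$, the $W_j$ and $Z_j$ components of $F'$ are
$$g(\varphi^2_j-\varphi^2_{j+1})\quad\text{and}\quad z_j-z_{j+1},\qquad\text{where } z_j:=\varphi^1_j+(1-g/b)\varphi^2_j.$$
Hence $g\|\varphi_j^2\|\le4\sqrt R$ and $\|z_j\|\le4\sqrt R$. The squares of the coefficients of types 1 and 2 thus sum to at most $CR^2g^{-2}$.

The sum of the path and tree terms of $F$ equals the projection of $F'$ onto the span of (3.1), plus $gW_0\varphi^2_1+Z_0z_1$. Its norm is therefore at most $C\sqrt R$. By Lemma 3.1 and (4.2), the squares of its coefficients sum to at most
$$CR\big(J^2+n2^JJ+n^2\big)\le CR^3J\,4^J/m.$$
Both $g^{-2}$ and $4^J/m$ are bounded by $C_t\alpha^{-8t/(2t+1)}=C_t\alpha^{-1/\gamma(t)}$. This proves linear independence and the bound on $\kappa(A)$.

Let $A'$ be the Gram matrix obtained after deleting the term $g(W_j-W_{j-1})\chi_x$ from each $\psi^2_{j,x}$. Then $\|A-A'\|\le Cg$. Two vectors (4.3) interact only if their indices $j$ differ by at most one and their intervals intersect. Only those with $j=1$ interact with the tree, through $W_0$ and $Z_0$. It follows that $A$ has at most $C_0m$ nonzero entries per row.

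In $A'$, types 1 and 2 are orthogonal to type 3, because $l<J$, and each added vector involves at most one $h_x$. So $A'$ has at most $C_0$ nonzero entries per row. Take $A^{[D]}=0$ for $D<C_0$, $A^{[D]}=A'$ for $C_0\le D<C_0m$, and $A^{[D]}=A$ otherwise. Since $g=m^{-t}/8$, the error is at most $K_tD^{-t}$. □

### 4.3 The course of the algorithm

**Proof of Proposition 4.1:** There are two stages.

*First stage.* Let $\Lambda=S$ be an incomplete subtree, and take $\zeta$ from (3.3) with $i=0$. The nonzero tree entries of the scaled residual have modulus at least $2^{-J/2}$, and there is at least one of them.

Among the vectors (4.3), only those with $j=1$ give nonzero entries. For $|x|=l$, both $\langle\zeta,h_x\rangle$ and $\langle\zeta,W_0\chi_x\rangle$ lie in $[0,2^{-l/2}]$. So the entries of types 1 and 2 have modulus at most $b2^{-l/2}=2^{-J/2}/4$. Those of type 3 have modulus at most $2^{-J/2}/8$.

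Including the entry $\delta$ at $p_1$, all entries outside the tree are therefore smaller than $2^{-J/2}$, and their squares sum to at most $\delta^2+T$. The sum $\Sigma\ge2^{-J}$ of the squared tree entries satisfies $(1-\alpha^2)\Sigma>\alpha^2(\delta^2+T)$, by (4.2). Thus the tree entries are the largest and suffice for (2.1). The algorithm selects only tree indices until the tree is complete.

*Second stage.* Call the $2^l$ intervals $I$ of level $l$ *cells*. Suppose we are given $i<n$ and numbers $0\le j(I)<R$. Let $\Lambda$ consist of the tree, of $p_1,\dots,p_i$, and, for each cell $I$, of the indices $(j,x)$ of types 1 and 2 with $x\subset I$ and $j\le j(I)$. The first stage ends in such a state, with $i=0$ and all $j(I)=0$. Put
$$\zeta:=h_*+\delta\sum_{j=1}^iq_j+\sum_{|x|\le J}2^{-|x|/2}h_x+\sum_I\sum_{j=1}^{j(I)}(W_j+bZ_j)1_I.\tag{4.4}$$
For $1\le j\le j(I)$, the vectors $(Z_j-Z_{j-1})1_I$ and $(W_j-W_{j-1})1_I$ are combinations of selected vectors. Hence $\zeta$ lies in the span required by Lemma 2.2.

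Whenever the left sides are defined, we have for $x\subset I$ and $0\le j\le j(I)$
$$\langle\zeta,W_j\chi_x\rangle=2^{-|x|/2},\qquad\langle\zeta,Z_j\chi_x\rangle=b\,2^{-|x|/2}.$$
Both products vanish for $j>j(I)$. So $\zeta$ is orthogonal to all selected vectors, and Lemma 2.2 applies. The nonzero entries of the scaled residual are as follows.

| Indices | Square of one entry | Sum of squares |
|---|---|---|
| $p_{i+1}$ | $\delta^2$ | $\delta^2$ |
| types 1 and 2 in $I$, with $j=j(I)+1$ | $2^{-J-j(I)-4}$ | $2^{-J-3}$ per cell |
| type 3 in $I$, with $j=j(I)+1$ | $2^{-J-j(I)-6}$ | $2^{-l-6}$ per cell |

The total is $\delta^2+T$ in every such state. By (4.2), the largest entry is the one at $p_{i+1}$. Next come the entries of types 1 and 2 in the cells with least $j(I)$.

By (4.1), the squares of the entry at $p_{i+1}$ and of the entries of types 1 and 2 in one such cell exceed the required amount by $2^{-J-R-4}$. This excess is smaller than the square of any one of them. These indices therefore form an admissible set $B_k$. Adding them raises $i$ and one least $j(I)$ by one.

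To make this choice compulsory, multiply the vectors of types 1 and 2 in each cell $I$ by $1+\varepsilon_I$, with distinct small $\varepsilon_I>0$. This changes neither the Galerkin spaces nor $\zeta$, and it orders the cells with equal $j(I)$ strictly. All other comparisons in both stages are strict and finite in number, so they persist. So does Lemma 4.2, with adjusted constants.

After $(R-1)2^l<n$ steps of the second stage, all $j(I)$ equal $R-1$. Then $\#\Lambda_k\ge2\cdot2^{l+R-2}\ge2^R$. Finally, (4.4) gives
$$\|\zeta\|^2\le1+n\delta^2+(J+1)+2(R-1)\le J+3R.\qquad\square$$

## 5 Upper Bounds

In this section $A\in\mathcal M(t,K,\kappa)$. Scaling affects neither the algorithm nor $\Gamma_s$, so we assume $\|A\|=1$ and $|u|_s=1$. Then
$$\|Av\|_2\le\|v\|\le\sqrt\kappa\,\|Av\|_2,\qquad\|v\|_2\le\sqrt\kappa\,\|v\|.\tag{5.1}$$
For each $\varepsilon>0$ there is a $v$ with at most $\varepsilon^{-1/s}$ nonzero entries and $\|u-v\|\le\varepsilon$.

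We write
$$e_k:=\|u-u_k\|\le1,\qquad\rho_k:=\|r_k\|_2,\qquad d_k:=\|P_{B_k}r_k\|_2.$$
On $B_k$, the residual $r_k$ agrees with $A(u_{k+1}-u_k)$. As in [2, Lemma 4.1], Galerkin orthogonality then gives
$$\alpha^2\kappa^{-1}e_k^2\le d_k^2\le e_k^2-e_{k+1}^2.\tag{5.2}$$

### 5.1 Small bulk parameters

**Proposition 5.1** *There is a $c=c(s,t,K)>0$ such that $\alpha\le c\,\kappa^{-\gamma(t)}$ implies*
$$\Gamma_s(A,\alpha)\le C_s\big(\kappa+\kappa^{1/(2s)}\big).$$

**Proof:** We may assume $\alpha\le1/2$. Fix $\varepsilon=2^{-i}$, $i\ge0$, and consider the steps with $\varepsilon/2<e_k\le\varepsilon$. They are consecutive and, by (5.2), finite in number.

Choose $v$ with at most $N:=(4/\varepsilon)^{1/s}$ nonzero entries and $\|u-v\|\le\varepsilon/4$. For these steps,
$$\|P_{\nabla\setminus\Lambda_k}v\|_2\le\|v-u_k\|_2\le2\sqrt\kappa\,\varepsilon.$$
The sets $B_k$ are disjoint. With $a_k:=\|P_{B_k}v\|_2$ we therefore have, summing over these steps,
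$$\sum a_k^2\le4\kappa\varepsilon^2,\qquad\sum d_k^2\le\varepsilon^2.\tag{5.3}$$

We test the residual against $v$, as is customary for matching pursuit [14, 3]. On the one hand,
$$\langle r_k,v\rangle=e_k^2-\langle r_k,u-v\rangle\ge e_k^2-e_k\varepsilon/4\ge e_k^2/2.$$
On the other hand, the entries of $r_k$ outside $B_k$ have modulus at most $d_k/\sqrt{m_k}$. Hence
$$\frac{e_k^2}2\le d_ka_k+2\varepsilon d_k\sqrt{\frac{\kappa N}{m_k}}.\tag{5.4}$$
We distinguish three kinds of steps.

(a) *The last term in (5.4) is at least $e_k^2/4$.* Then $m_k\le1024\,\kappa Nd_k^2/\varepsilon^2$. By (5.3), these steps add at most $1024\,\kappa N$ indices in total.

(b) *Case (a) fails and $m_k=1$.* Then $a_k>0$, so $B_k\subset\operatorname{supp}v$. These steps add at most $N$ indices.

(c) *Case (a) fails and $m_k\ge2$.* The squares of the $m_k-1$ largest entries sum to less than $\alpha^2\rho_k^2$, so $d_k^2\le2\alpha^2\rho_k^2$. Put $\omega_k:=e_k/\rho_k\ge1$. From $d_ka_k\ge e_k^2/4$ we obtain $a_k^2\ge\varepsilon^2\omega_k^2/(128\alpha^2)$. Thus
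$$\sum_{\text{(c)}}\omega_k^2\le512\,\alpha^2\kappa.\tag{5.5}$$

If $t<1/2$, we choose $c$ so that $512\alpha^2\kappa<1$, and then there are no steps of kind (c).

Let $t\ge1/2$ and consider a step of kind (c). Choose $v'$ with at most $N':=(8\sqrt\kappa/\varepsilon)^{1/s}$ nonzero entries and $\|u-v'\|\le\varepsilon/(8\sqrt\kappa)\le\rho_k/4$. Then
$$r_k=A(u-v')+A(v'-u_k),\qquad\|v'-u_k\|_2\le2\sqrt\kappa\,\omega_k\rho_k.$$
Put $D_k:=\lceil(8K\sqrt\kappa\,\omega_k)^{1/t}\rceil$. If $t=\infty$, put $D_k:=\lceil K\rceil$ and $A^{[D_k]}:=A$ instead. In either case,
$$\|r_k-A^{[D_k]}(v'-u_k)\|_2\le\rho_k/2.$$
Hence a set $G$ with $\#G\le D_k(\#\Lambda_k+N')$ carries at least $3/4$ of $\rho_k^2$. Comparing $G$ with the $m_k-1$ largest entries gives
$$\tfrac34\min\{1,(m_k-1)/\#G\}<\alpha^2.$$
Since $\alpha\le1/2$ and $m_k\le2(m_k-1)$, it follows that
$$m_k\le3\alpha^2D_k(\#\Lambda_k+N').\tag{5.6}$$
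Because $1/t\le2$, we have $D_k\le C(t,K)\kappa^{1/(2t)}\omega_k^2$. By (5.5),
$$\sum_{\text{(c)}}3\alpha^2D_k\le C'(t,K)\,\alpha^4\kappa^{1+1/(2t)}=C'(t,K)\big(\alpha\kappa^{\gamma(t)}\big)^4.$$
We choose $c$ so that this is at most $(\ln2)/(2s)$. By (5.6), the steps of kind (c) then multiply $\#\Lambda_k+N'$ by at most $2^{1/(2s)}$ in total.

Let $\nu_i$ be the number of indices after all steps with $e_k>2^{-i-1}$, and let $\nu_{-1}:=0$. For every $t$ we have shown that
$$\nu_i\le2^{1/(2s)}\big(\nu_{i-1}+N'+1025\,\kappa N\big)\le2^{1/(2s)}\nu_{i-1}+C_s\big(\kappa+\kappa^{1/(2s)}\big)2^{i/s}.$$
This recursion gives $\nu_i\le C_s'(\kappa+\kappa^{1/(2s)})2^{i/s}$. If $2^{-i-1}<e_k\le2^{-i}$, then $\#\Lambda_k\le\nu_i$ and $2^{i/s}\le e_k^{-1/s}$, which finishes the proof. □

### 5.2 Arbitrary bulk parameters

We first prove a quantitative $\ell_\tau$ version of [2, Theorem 4.9]. Here $\|B\|_\tau$ is the operator norm on $\ell_\tau$, with complex scalars.

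**Lemma 5.2** *There is an $\tilde s\ge c(t,K)\kappa^{-1/2}$ such that, for $1/\tau=1/2+\tilde s$, we have $1\le\tau<2$ and*
$$\|A\|_\tau\le2,\qquad\|A_\Lambda^{-1}\|_\tau\le8\kappa\quad\text{for all finite }\Lambda.$$

**Proof:** We may assume $t<\infty$. Put $s_0:=\frac12\min\{t,1\}$ and $1/\tau_0:=1/2+s_0$. A matrix $B$ with at most $D$ nonzero entries per column satisfies $\|B\|_1\le\sqrt D\,\|B\|$. By the Riesz–Thorin theorem, $\|B\|_{\tau_0}\le D^{s_0}\|B\|$. Applying this to the terms of
$$A=A^{[1]}+\sum_{j\ge0}\big(A^{[2^{j+1}]}-A^{[2^j]}\big)$$
gives $\|A_\Lambda\|_{\tau_0}\le\|A\|_{\tau_0}\le M$ for some $M=M(t,K)\ge1$.

Let $T_\nu$ be the Chebyshev polynomial of degree $\nu:=\lceil\sqrt\kappa\,\rceil$. Define polynomials $\mathsf p$ and $\mathsf q$ by
$$\mathsf q(z)=1-z\,\mathsf p(z):=T_\nu\Big(\frac{\kappa+1-2\kappa z}{\kappa-1}\Big)\Big/T_\nu\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
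On $[1/\kappa,1]$ we have $|\mathsf q|\le2e^{-2\nu/\sqrt\kappa}<1/3$ and $|\mathsf p|\le4\kappa/3$.

The moduli of the coefficients of the affine argument sum to at most $7$. By the three-term recurrence, those of $\mathsf q$, and hence those of $\mathsf p$, sum to at most $15^\nu$. So $\mathsf p(A_\Lambda)$ and $\mathsf q(A_\Lambda)$ have norm at most $(15M)^\nu$ on $\ell_{\tau_0}$.

Define $\theta\in(0,1)$ by $(45M)^{\nu\theta}=2$, and put $\tilde s:=\theta s_0$. Interpolation gives
$$\|A\|_\tau\le2,\qquad\|\mathsf q(A_\Lambda)\|_\tau\le2/3,\qquad\|\mathsf p(A_\Lambda)\|_\tau\le8\kappa/3.$$
The claim follows from $A_\Lambda^{-1}=\mathsf p(A_\Lambda)(I-\mathsf q(A_\Lambda))^{-1}$. □

The passage from stability in one space $\ell_\tau$, $\tau<2$, to all bulk parameters is the idea used by Diening and Storn [7] for finite elements. We apply it here, keeping track of $\kappa$.

**Proposition 5.3** *For $0<\alpha<1$ and $\bar\alpha:=\sqrt{1-\alpha^2}$,*
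$$\Gamma_s(A,\alpha)\le\frac{4s\kappa}{\alpha^2}\Big(\frac{2\sqrt\kappa}{\bar\alpha}\Big)^{1/s}\Big(\frac{136\kappa^2}{\bar\alpha}\Big)^{C(t,K)\sqrt\kappa}.$$

**Proof:** Let $\Lambda=\Lambda_k$ and $\mathcal S:=A-AP_\Lambda A_\Lambda^{-1}P_\Lambda A$. Then $\mathcal Sv=A(v-v_\Lambda)$, where $v_\Lambda$ is the Galerkin projection of $v$. Hence $r_k=\mathcal Su$, $\|\mathcal Sv\|_2\le\|v\|$, and $\mathcal S$ vanishes on $\ell_2(\Lambda)$. By Lemma 5.2, $\|\mathcal S\|_\tau\le34\kappa$.

Choose $v$ with at most $N:=(2/(\bar\alpha\rho_k))^{1/s}$ nonzero entries and $\|u-v\|\le\bar\alpha\rho_k/2$. Note that $N\ge1$. By (5.1), $z:=P_{\nabla\setminus\Lambda}v$ satisfies $\|z\|_2\le\|v-u_k\|_2\le2\kappa\rho_k$. Hölder's inequality gives
$$\|\mathcal Sv\|_\tau=\|\mathcal Sz\|_\tau\le68\kappa^2N^{\tilde s}\rho_k.$$

Every $y\in\ell_\tau$ lies within $\ell_2$ distance $m^{-\tilde s}\|y\|_\tau$ of a vector with at most $m$ nonzero entries [5]. Put $H:=(136\kappa^2/\bar\alpha)^{1/\tilde s}$ and $m:=\lceil HN\rceil$. Then $\mathcal Sv$ is within $\bar\alpha\rho_k/2$ of such a vector, and $r_k$ is within $\bar\alpha\rho_k$ of it. Thus the $m$ largest entries of $r_k$ satisfy (2.1), and
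$$m_k\le2HN\le2H(2\sqrt\kappa/\bar\alpha)^{1/s}e_k^{-1/s}.$$
Finally, (5.2) gives $\sum_{j<k}e_j^{-1/s}\le2s\kappa\alpha^{-2}e_k^{-1/s}$. Summing the bounds for the $m_j$ proves the claim. □

## 6 The Main Results

Put $K_0(\infty):=5$. For finite $t$ put $K_0(t):=\max\{5^t,K_{\max\{t,1/2\}}\}$, with the constants of Proposition 4.1. Fix $s>0$, $0<t\le\infty$ and $K\ge K_0(t)$, and define
$$\Gamma(\alpha,\kappa):=\sup\{\Gamma_s(A,\alpha):A\in\mathcal M(t,K,\kappa)\}.$$

**Theorem 6.1** *For every fixed $0<\alpha<1$ and all sufficiently large $\kappa$,*
$$\exp\big(\alpha^2\sqrt\kappa/40\big)\le\Gamma(\alpha,\kappa)\le\exp\big(C\sqrt\kappa\log\kappa\big),$$
*where $C$ depends only on $t$ and $K$.*

**Proof:** The upper bound follows from Proposition 5.3. Whenever $L:=\lfloor\alpha^2\sqrt\kappa/22\rfloor\ge1$, Proposition 3.3 and (2.2) give
$$\Gamma(\alpha,\kappa)\ge(2^L-1)\,\kappa^{-1/2-1/(4s)}.\tag{6.1}$$
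Since $(\ln2)/22>1/40$, the lower bound follows. □

**Theorem 6.2** *Let $\gamma=\min\{\frac12,\frac14+\frac1{8t}\}$. There are positive constants $c,c',C,\kappa_0$, depending only on $s$, $t$ and $K$, such that the following holds for $\kappa\ge\kappa_0$, $0<\alpha<1$ and $\xi:=\alpha\kappa^\gamma$.*

(i) *If $\xi\le c$, then*
$$c'\kappa\le\Gamma(\alpha,\kappa)\le C\big(\kappa+\kappa^{1/(2s)}\big).$$
*In particular, $\Gamma(\alpha,\kappa)\sim\kappa$ for $s\ge1/2$.*

(ii) *If $\xi\ge(\log\kappa)^4$, then*
$$\Gamma(\alpha,\kappa)\ge\exp\big(\sqrt\xi/2\big),$$
*which grows faster than every power of $\kappa$.*

**Proof:** Part (i) follows from Propositions 3.7 and 5.1.

For (ii), put $R:=\lceil\sqrt\xi\,\rceil$. It suffices to prove $\Gamma(\alpha,\kappa)\ge2^R\kappa^{-C_s}$, because $R\ge(\log\kappa)^2$ and $\ln2>1/2$.

If $t=\infty$, the number $L$ in (6.1) equals $\lfloor\xi^2/22\rfloor$. If $\alpha>1/2$, it is at least $\lfloor\sqrt\kappa/88\rfloor$, while $\xi\le\sqrt\kappa$. In both cases $L\ge R$ for large $\kappa$, and (6.1) gives the claim.

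It remains to treat $t<\infty$ and $\alpha\le1/2$. For $t<1/2$ we have $\mathcal M(1/2,K,\kappa)\subset\mathcal M(t,K,\kappa)$ and $\gamma(t)=\gamma(1/2)$, so we may assume $t\ge1/2$. Since $1/\gamma\ge2$ and $\alpha^{-2}\le\kappa$, the matrix of Proposition 4.1 has condition number at most
$$C_t'\,\xi^{3/2}\,\kappa\,\xi^{-2}\log\kappa\le C_t'\,\kappa/\log\kappa.$$
This is at most $\kappa$ when $\kappa$ is large. In that example, both the number of nonzero coordinates of $u$ and $\|u-u_k\|^{-2}$ are bounded by a fixed power of $\kappa$, whereas $\#\Lambda_k\ge2^R$. The claim follows from (2.2). □
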